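# Team-Optimal Control of Heterogeneous Mean-Field Coupled LQG Subsystems: How Much Must Be Shared

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ LQG subsystems coupled through a $d$-dimensional mean-field, each with its own dynamics and cost. For identical, perfectly observed subsystems, Arabneydi and Mahajan showed that sharing the mean-field attains the centralized optimal cost. We drop the assumption that the subsystems are identical. Let $m=2d$, or $m=d$ if only the costs are coupled. For horizon $T$ and perfect local observations, sharing $m(T-t)$ weighted averages at time $t$ attains the centralized cost for any number of subsystems and types. We also find the least dimension of linear sharing that does so. Under uniform boundedness, definiteness and stabilizability assumptions, the loss with $k$ shared averages is exponentially small in $k$.

For the time-invariant average-cost problem we determine the exponent. Let $\kappa$ be the hyperbolic capacity of the local closed-loop poles. Suppose in addition that $\kappa>0$, that the types satisfy a spanning condition, and that the mean-field weight is definite when $m=d$. Then the worst case over populations of $n$ times the loss is $\kappa^{4k/m+o(k)}$. For arbitrary nonlinear messages of entropy $b$ per step, it is $\exp(-(4+o(1))\sqrt{b\ln(1/\kappa)/m})$. Finally, we attain the finite-horizon centralized cost under noisy observations, and we correct an earlier claim for that model.

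## I. Introduction

### A. Motivation and literature overview

Arabneydi and Mahajan [1] considered finitely many identical linear subsystems that interact through the average of their states. They proved that controllers who see their own state and this average perform as well as a centralized controller. Their proof subtracts the average from each state, which decouples the problem because all subsystems obey the same equation.

Populations of heaters, vehicles or generators are rarely identical, and this creates two difficulties.

1. The mean-field no longer obeys a closed equation, so it is unclear what should be shared.
2. If too little is shared, the information structure is in general non-classical. A lower bound on the loss must then cover nonlinear strategies, memory and signaling.

The exact extensions of [1] known to us keep the local dynamics identical within groups. They treat sub-populations and weighted averages [2], [3], clusters [4], and coupling through a graph [5]. In [2], [3], the shared signal and the aggregate Riccati equation grow with the number of groups. When all subsystems differ, the whole state is shared. Madjidian and Mirkin [6] obtained diagonal-plus-low-rank optimal gains for identical agents. They named heterogeneous agents, and the use of this structure where it is not optimal, as directions for further work. A continuum of types is allowed in [7], [8], where optimality is asymptotic in $n$ or concerns the limit model.

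Our tools come from matrix analysis and approximation theory. Kressner, Kürschner and Massei [9], and Massei and Saluzzi [10], showed under spectral assumptions that a low-rank change in a Riccati equation changes its solution by a numerically low-rank matrix. They use rational-function bounds for matrices with displacement structure, for which see Beckermann and Townsend [11]. Our upper bound builds on that idea. The role of capacity and Blaschke products, and the squared-logarithm law for entropy, are classical for classes of analytic functions [12], [13]. What we add is an exponent that is uniform over populations and depends only on local poles, together with a matching converse for the team problem.

### B. Contributions and salient features of the results

***With perfect local observations and a finite horizon, the centralized cost is attained by sharing a number of averages that is bounded independently of the number of subsystems and types.*** The gains come from local Riccati equations and one aggregate Riccati equation whose size is independent of the population. We also give a necessary and sufficient condition on the dimension of linear sharing (Theorem 1). Theorem 1 of [1] is the case of one type.

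***Under uniform bounds on the model, $O(d\ln(1/\epsilon))$ averages give relative loss $\epsilon$***, for every horizon and population (Theorem 2).

***For time-invariant types that also satisfy a spanning condition, we find the exact worst-case exponent of the loss*** (Theorem 3). This is our main result. The converse allows all measurable control laws. It covers adaptive linear sharing, and also arbitrary nonlinear sharing under an entropy constraint.

***With noisy observations, the mean-field alone need not attain the centralized cost, even for identical subsystems.*** This corrects a claim in [1]. Theorem 4 gives additional averages that suffice over a finite horizon, for identical and for heterogeneous subsystems.

## II. Problem formulation and the main results

### A. Notation

As in [1], $X^i_t$ belongs to subsystem $i$ at time $t$, and $\mathbf X_t$ stacks these vectors. Angle brackets average over a suppressed superscript, so $\langle HX\rangle=\frac1n\sum_iH^iX^i$. We write $\operatorname{col}$ for vertical stacking, ${}^*$ for conjugate transpose, and $|x|_M^2=x^\top Mx$. Matrix norms are spectral norms. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a matrix are padded with zeros. Entropy is measured in nats.

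### B. Model and problem formulation

#### 1) System dynamics

Subsystem $i$ has state $X^i_t\in\mathbb R^{d_x}$ and action $U^i_t\in\mathbb R^{d_u}$. The mean-field is $Z_t=\langle E_tX_t\rangle\in\mathbb R^d$, and
$$X^i_{t+1}=A^i_tX^i_t+B^i_tU^i_t+D^i_tZ_t+W^i_t. \tag{1}$$
All $X^i_1$ and $W^i_t$ are independent, centered and Gaussian. Their covariances are positive definite and may depend on $i$.

#### 2) Per-step cost

With $Q^i_t,P_t\succeq0$ and $R^i_t\succ0$, the cost at time $t$ is
$$c_t=\frac1n\sum_{i=1}^n\Big[|X^i_t|^2_{Q^i_t}+|U^i_t|^2_{R^i_t}\Big]+|Z_t|^2_{P_t}. \tag{2}$$
The *type* of subsystem $i$ is $(A^i,B^i,Q^i,R^i,D^i,E^i)$. The model of [1] has one type, with $E=I$. We call the model *cost-coupled* if every $D^i_t$ is zero. Put $m=d$ in that case and $m=2d$ otherwise.

#### 3) Observation model and information structure

In the *full observation model*, all controllers receive a shared signal $S_t$, and
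$$U^i_t=g^i_t(X^i_{1:t},U^i_{1:t-1},S_{1:t}) \tag{3}$$
with $g^i_t$ measurable. We consider two kinds of sharing.

- *Linear sharing of dimension $k_t$.* Here $S_t=\langle H_tX_t\rangle+H^0_t\in\mathbb R^{k_t}$. The weights $H^i_t$ and the offset $H^0_t$ may be any measurable functions of $(\mathbf X_{1:t-1},\mathbf U_{1:t-1})$.
- *Sharing at rate $b$.* Here $S_t$ is any countably valued measurable function of $(\mathbf X_{1:t},\mathbf U_{1:t-1})$ whose entropy is at most $b$, for every $t$.

Our linear constructions use only deterministic weights and no offset.

In the *noisy observation model*, controller $i$ observes $Z_t$, $S_t$ and
$$Y^i_t=C^{x,i}_tX^i_t+C^{z,i}_tZ_t+V^i_t .$$
The $V^i_t$ are centered Gaussian, and are independent of each other and of the other primitive variables. Now $S_t$ must be an average of vectors that the controllers compute from their own data.

#### 4) The optimization problem

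**Problem 1.** Choose the sharing rule and the control laws to minimize $J=\mathbb E\sum_{t=1}^Tc_t$. In the *average-cost version*, the parameters and noise covariances are time-invariant and $J=\limsup_T\frac1T\mathbb E\sum_{t=1}^Tc_t$.

Let $J_k$ be the infimum under linear sharing of dimension $k$, and $J_{[b]}$ the infimum under sharing at rate $b$. Let $J^c$ be the optimal cost of a centralized controller that sees all observations.

### C. The main results

#### 1) Full observation model

Each subsystem first solves its own uncoupled problem. Starting from $M^i_{T+1}=0$, set
$$\begin{aligned}
\Psi^i_t&=R^i_t+B^{i\top}_tM^i_{t+1}B^i_t, & K^i_t&=-(\Psi^i_t)^{-1}B^{i\top}_tM^i_{t+1}A^i_t,\\
F^i_t&=A^i_t+B^i_tK^i_t, & M^i_t&=Q^i_t+A^{i\top}_tM^i_{t+1}F^i_t .
\end{aligned}\tag{4}$$
With $O^i_{T+1}$ empty, define
$$C^i_t=\operatorname{col}(E^i_t,\;D^{i\top}_tM^i_{t+1}F^i_t),\qquad O^i_t=\operatorname{col}(C^i_t,\;O^i_{t+1}F^i_t). \tag{5}$$
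In the cost-coupled model the second block of $C^i_t$ is omitted, so $C^i_t$ always has $m$ rows. Put
$$\Gamma^i_t=B^i_t(\Psi^i_t)^{-1}B^{i\top}_t,\qquad \tilde D^i_t=(I-\Gamma^i_tM^i_{t+1})D^i_t,\qquad \Omega_t=\langle O_{t+1}\Gamma_tO_{t+1}^\top\rangle .$$

Partition a vector $\xi=\operatorname{col}(z,\zeta,\xi')$ like the rows of $O^i_t$, where $\zeta$ is absent in the cost-coupled model. Let $\mathcal A_t\xi=\xi'+\langle O_{t+1}\tilde D_t\rangle z$. Starting from an empty $\Pi_{T+1}$, the *aggregate Riccati equation* defines symmetric matrices $\Pi_t$ by
$$\begin{aligned}
\tilde\Pi_t&=\Pi_{t+1}(I+\Omega_t\Pi_{t+1})^{-1},\\
\xi^\top\Pi_t\xi&=z^\top\big(P_t+\langle D_t^\top M_{t+1}\tilde D_t\rangle\big)z+2z^\top\zeta+(\mathcal A_t\xi)^\top\tilde\Pi_t\mathcal A_t\xi .
\end{aligned}\tag{6}$$
This equation depends on the population only through the empirical distribution of types.

Let $K_t=\operatorname{diag}(K^i_t)$, and let $\bar K_t$ be the optimal centralized gain.

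**Theorem 1.** *Consider the finite-horizon full observation model.*

*(a) The inverses in (6) exist. With $\xi_t=\langle O_tX_t\rangle$, the almost surely unique optimal centralized actions are*
$$U^i_t=K^i_tX^i_t-(\Psi^i_t)^{-1}B_t^{i\top}\big(M^i_{t+1}D^i_tZ_t+O^{i\top}_{t+1}\tilde\Pi_t\mathcal A_t\xi_t\big). \tag{7}$$

*(b) The rank $r_t$ of $\bar K_t-K_t$ is at most $m(T-t)$. Sharing $r_t$ weighted averages of the current states implements (7).*

*(c) Linear sharing of dimensions $(k_t)$ attains $J^c$ if and only if, for all $t$,*
$$k_t\ge k_t^\star:=\min\{\operatorname{rank}(\bar K_t-\Lambda):\Lambda\text{ block diagonal with }d_u\times d_x\text{ blocks}\}.$$
*If every type in the population occurs at least twice, then $k_t^\star=r_t$.*

For one type with $E=I$, we have $\xi_t=O^1_tZ_t$. Then (7) uses only $X^i_t$ and $Z_t$, and it is the law of [1, Theorem 1].

**Remark 1.** The factor $T-t$ cannot be removed. Take scalar subsystems with $Q=D=0$ and $B=R=E=P=1$. Let the $A^i$ take $\ell$ distinct nonzero values, each at least twice. Then $K_t=0$, and $\bar K_t$ has the rank of the centralized Riccati matrix at time $t+1$. The noise-free cost-to-go vanishes exactly when the uncontrolled mean-field vanishes at all remaining times. This is a Vandermonde system, so $k_t^\star=\min(\ell,T-t)$.

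For approximate optimality we need uniform bounds. Let $\bar M_t$ be the centralized Riccati matrix, normalized so that the noise-free cost-to-go is $\frac1n|\mathbf X_t|^2_{\bar M_t}$.

**Assumption 1.** There are constants $0<q<\mu$ with the following properties. All $Q^i_t$ and $R^i_t$, and the covariances of $X^i_1$ and $W^i_t$, lie between $qI$ and $\mu I$. All $A^i_t,B^i_t,D^i_t,E^i_t,P_t,M^i_t,\bar M_t$ have norm at most $\mu$.

The bounds on $M^i_t$ and $\bar M_t$ express uniform stabilizability. Put $\rho=\sqrt{1-q/\mu}$.

**Theorem 2.** *Consider the finite-horizon full observation model under Assumption 1. There is $c=c(q,\mu)$ such that*
$$J_k\le(1+c\rho^{4k/m})\,J^c\qquad\text{whenever }c\rho^{4k/m}\le1 .$$

The proofs of Theorem 1(a), (b) and Theorem 2 allow non-Gaussian noise that is correlated across subsystems. They only need $\mathbf X_1,\mathbf W_1,\mathbf W_2,\dots$ to be independent and square integrable, with the $\mathbf W_t$ centered.

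#### 2) Full observation model with average cost

Fix $P$ and a set $\Theta$ of time-invariant types. A *population* is any finite list of types from $\Theta$. The model is cost-coupled if $D=0$ throughout $\Theta$. We require that the local and centralized algebraic Riccati equations have positive semidefinite solutions, and that Assumption 1 holds with the same $q,\mu$ for all populations.

Let $\mathcal F$ be the closure of the set of eigenvalues of the matrices $F^\theta$, $\theta\in\Theta$. By (13) below, $\mathcal F$ lies in the disc $|f|\le\rho$. For $|\omega|<1$, let $\varphi_\omega(f)=(f-\omega)/(1-\omega^*f)$. A product of $\ell$ such factors is a *Blaschke product* of degree $\ell$. The *hyperbolic capacity* of $\mathcal F$ is
$$\kappa=\inf_{\ell\ge1}\ \inf_{\deg\phi=\ell}\ \max_{f\in\mathcal F}|\phi(f)|^{1/\ell}, \tag{8}$$
where $\phi$ ranges over Blaschke products. Note that $\kappa\le\rho$.

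We call $\Theta$ *rich* if there is an integer $\nu$ with the following property. For each $f\in\mathcal F$ there are types $\theta_1,\dots,\theta_\nu\in\Theta$ such that every $\chi\in\mathbb C^m$ admits vectors $u_a\in\mathbb C^{d_u}$ with $|u_a|\le\nu|\chi|$ and
$$\sum_{a=1}^\nu C^{\theta_a}(F^{\theta_a})^sB^{\theta_a}u_a=f^s\chi\qquad\text{for all }s\ge0. \tag{9}$$
In words, each pole can be excited in each of the $m$ coupling directions.

**Theorem 3.** *Consider the average-cost model above.*

*(a) For each $\gamma\in(\kappa,1)$ there is $k_0$ such that, for all $k,b\ge k_0$ and every population of every size $n$,*
$$J_k-J^c\le\frac{\gamma^{4k/m}}n,\qquad J_{[b]}-J^c\le\frac1n\exp\Big(-4\sqrt{b\ln(1/\gamma)/m}\Big).$$

*(b) Suppose that $\Theta$ is rich, that $\kappa>0$, and that $P\succ0$ in the cost-coupled case. There is a constant $c$ with the following properties. For all $k\ge1$ and $n\ge ck^2$, some population of size $n$ has*
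$$J_k-J^c\ge\frac{\kappa^{4k/m}}{c\,k^6\,n}.$$
*For all $b\ge1$ and $n\ge cb$, some population of size $n$ has*
$$J_{[b]}-J^c\ge\frac1{c\,b^3\,n}\exp\Big(-4\sqrt{b\ln(1/\kappa)/m}\Big).$$

Under the hypotheses of (b), consider the least dimension and the least rate that guarantee loss at most $\epsilon/n$ for all populations. As $\epsilon\to0$, the theorem gives
$$k(\epsilon)\sim\frac{m\ln(1/\epsilon)}{4\ln(1/\kappa)},\qquad b(\epsilon)\sim\frac{m\ln^2(1/\epsilon)}{16\ln(1/\kappa)} .$$

The next result gives simple sufficient conditions for richness and for the uniform bounds.

**Proposition 1.** *Let $\Theta=\Theta_0\times\mathcal B$. Here $\Theta_0$ is a compact set of tuples $(A,B,Q,R)$ with $(A,B)$ controllable, $A$ invertible and $Q,R\succ0$, and $\mathcal B$ is a bounded set of pairs $(D,E)$.*

*(a) If $\mathcal B$ spans the space of all pairs $(D,E)$, then $\Theta$ is rich. In the cost-coupled model it suffices to span all pairs $(0,E)$.*

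*(b) The Riccati solutions exist and are bounded uniformly over populations if $D=0$, or if $\sup\|D\|\sup\|E\|$ is small enough, or if every $B$ has full row rank.*

For scalar subsystems with $E=1$, the spanning condition holds if $D=0$, and also if $D$ takes two different values.

#### 3) Noisy observation model

Write $X^i_t=X^{i,o}_t+X^{i,c}_t$, where $X^{i,o}_1=X^i_1$ and $X^{i,o}_{t+1}=A^i_tX^{i,o}_t+W^i_t$. Controller $i$ can compute $X^{i,c}_t$ from its past actions and the past mean-fields. It therefore knows $Y^{i,o}_t=C^{x,i}_tX^{i,o}_t+V^i_t$. For $s\le t$, define the local Kalman smoother and its error by
$$\hat X^i_{s|t}=X^{i,c}_s+\mathbb E[X^{i,o}_s\mid Y^{i,o}_{1:t}],\qquad e^i_{s|t}=X^i_s-\hat X^i_{s|t}.$$
Let
$$\eta_t=\operatorname{col}\big(Z_s-\langle E_s\hat X_{s|t}\rangle\big)_{s\le t},\qquad \Phi^i_t=\mathbb E[e^i_{t|t}\eta_t^\top]\,\mathbb E[\eta_t\eta_t^\top]^\dagger,$$
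where $\dagger$ is the pseudoinverse. The matrices $\Phi^i_t$ do not depend on the strategy.

**Theorem 4.** *In the finite-horizon noisy observation model, the unique optimal centralized actions are*
$$\mathbf U_t=\bar K_t\breve{\mathbf X}_t,\qquad \breve X^i_t=\hat X^i_{t|t}+\Phi^i_t\eta_t .$$
*They can be implemented by sharing, besides $Z_t$, at most $dt+m(T-t)$ averages of local estimates.*

*If the subsystems are identical, including their sensors and noise laws, and $E=I$, then*
$$U^i_t=K^x_t\big(\hat X^i_{t|t}-\langle\hat X_{t|t}\rangle\big)+K^z_tZ_t, \tag{10}$$
*with the gains $K^x_t,K^z_t$ of [1, Theorem 1].*

**Remark 2.** It is asserted in [1], through its Lemma 2, that $Z_t$ alone attains the centralized cost. However, conditioning on $Z_t$ makes the subsystems dependent, and the assertion fails. Take $T=2$, scalar subsystems, unit variances, $A=B=E=Q=R=C^x=1$ and $D=P=C^z=0$. Up to a constant, the optimal cost is half the mean-square error in estimating $X^i_1$. This error is $(n-1)/(2n)$ given $(\mathbf Y_1,Z_1)$, and $(n-1)/(2n-1)$ given $(Y^i_1,Z_1)$. The loss is therefore $(n-1)/(4n(2n-1))$, which is positive for $n\ge2$.

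## III. Proof of the main results

We compare the centralized problem with an auxiliary system in which the coupling is deleted. The difference of their Riccati matrices solves a linear equation whose source term has rank at most $m$. Low-rank approximations of this difference give sharing rules. Lower bounds on an off-diagonal block of the centralized gain give the converses.

### A. The auxiliary system

Put $x_t=\mathbf X_t/\sqrt n$, and define $u_t$ and $w_t$ likewise. The letters $A,B,Q,R,M,\Psi,K,F$ without superscripts denote block diagonal matrices. Put
$$E=n^{-1/2}[E^1\cdots E^n],\qquad D=n^{-1/2}\operatorname{col}(D^i).$$
Stack $C$ and $O$ like $E$, and $\tilde D$ like $D$. Each stacked matrix has norm at most the largest norm of the local matrices from which it is built.

We often suppress $t$ and use the subscript $+$ for $t+1$. Then $Z=Ex$ and
$$x_+=(A+DE)x+Bu+w,\qquad c_t=|x|^2_{Q+E^\top PE}+|u|_R^2 .$$
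The auxiliary system has $D=0$ and $P=0$, and (4) is its solution. The coupled centralized solution starts from $\bar M_{T+1}=0$ and is given by
$$\begin{aligned}
\bar\Psi&=R+B^\top\bar M_+B,&\bar K&=-\bar\Psi^{-1}B^\top\bar M_+(A+DE),\\
\bar F&=A+DE+B\bar K,&\bar M&=Q+E^\top PE+(A+DE)^\top\bar M_+\bar F .
\end{aligned}$$

For a strategy of finite cost, let $\varepsilon_t=\mathbb E|u_t-\bar K_tx_t|^2_{\bar\Psi_t}$. The standard completion of squares [14] gives, for a finite horizon with full observation,
$$J-J^c=\sum_{t=1}^T\varepsilon_t. \tag{11}$$
In the average-cost model it gives
$$\sum_{t=1}^T\mathbb Ec_t+\mathbb E|x_{T+1}|^2_{\bar M}=\mathbb E|x_1|_{\bar M}^2+T\,\mathbb E|w_1|^2_{\bar M}+\sum_{t=1}^T\varepsilon_t .$$
Since $Q\succeq qI$, finite average cost forces $\mathbb E|x_{T+1}|^2$ to stay bounded along a subsequence. Hence $J^c=\mathbb E|w_1|^2_{\bar M}$ and
$$\inf_t\varepsilon_t\le J-J^c\le\sup_t\varepsilon_t. \tag{12}$$

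Under Assumption 1, we have $M,\bar M\succeq qI$ and
$$F^\top M_+F\preceq M-qI\preceq\rho^2M,\qquad \bar F^\top\bar M_+\bar F\preceq\rho^2\bar M. \tag{13}$$
So the $s$-step transition matrices of $F$ and of $\bar F$, between times within the horizon, have norm at most $\sqrt{\mu/q}\,\rho^s$.

Let $\Delta=\bar M-M$ and $\bar C=\operatorname{col}(PE+D^\top\bar M_+\bar F,\;E)$. In the cost-coupled model, let $\bar C=PE$.

**Lemma 1.** *We have*
$$\Delta=F^\top\Delta_+\bar F+C^\top\bar C, \tag{14}$$
$$\bar K-K=-\Psi^{-1}B^\top(\Delta_+\bar F+M_+DE)=-\bar\Psi^{-1}B^\top(\Delta_+F+\bar M_+DE). \tag{15}$$

*Proof.* The gains satisfy $RK=-B^\top M_+F$ and $R\bar K=-B^\top\bar M_+\bar F$. Therefore
$$\begin{aligned}
F^\top\bar M_+\bar F&=\bar M-Q-E^\top(PE+D^\top\bar M_+\bar F)-K^\top R\bar K,\\
F^\top M_+\bar F&=M-Q+F^\top M_+DE-K^\top R\bar K .
\end{aligned}$$
Subtracting gives (14). Next, $R(\bar K-K)=-B^\top(\bar M_+\bar F-M_+F)$, and
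$$\bar M_+\bar F-M_+F=\Delta_+\bar F+M_+(\bar F-F)=\Delta_+F+\bar M_+(\bar F-F). \tag{16}$$
Substituting $\bar F-F=DE+B(\bar K-K)$ gives both forms of (15). ∎

### B. Full observation model

*Proof of Theorem 1.* (a) We show by backward induction that $\Delta_t=O_t^\top\Pi_tO_t$. Assume this at time $t+1$. Let $\xi=Ox=\operatorname{col}(z,\zeta,\xi')$. In the Bellman expression
$$|x|_Q^2+|z|_P^2+|u|_R^2+|Ax+Bu+Dz|^2_{\bar M_+},$$
substitute $u=Kx-\Psi^{-1}B^\top M_+Dz+v$. The next state becomes $Fx+\tilde Dz+Bv$, and the expression becomes
$$|x|_M^2+z^\top(P+D^\top M_+\tilde D)z+2z^\top\zeta+|v|^2_\Psi+(\mathcal A\xi+O_+Bv)^\top\Pi_+(\mathcal A\xi+O_+Bv).$$
Its quadratic part in $v$ has matrix $\bar\Psi\succ0$. Since $\Omega=O_+B\Psi^{-1}B^\top O_+^\top$, we have
$$\det(I+\Omega\Pi_+)=\det\bar\Psi/\det\Psi>0 .$$
The minimizer is $v=-\Psi^{-1}B^\top O_+^\top\tilde\Pi\mathcal A\xi$. At this point the last two terms sum to $(\mathcal A\xi)^\top\tilde\Pi\mathcal A\xi$. This proves the induction step and (7). Uniqueness follows from (11).

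(b) Both gains vanish at $t=T$. For $t<T$, the matrix $O_{t+1}$ has $m(T-t)$ rows. In the cost-coupled model, (15) gives $r_t\le\operatorname{rank}O_{t+1}\le m(T-t)$. In the general model, the last $d$ rows of $O_{t+1}$ vanish because $M_{T+1}=0$. So (15) gives $r_t\le\operatorname{rank}O_{t+1}+d\le m(T-t)$.

To implement (7), factor $\bar K_t-K_t=L_tH_t$, where $H_t$ has $r_t$ rows, and share $H_t\mathbf X_t$.

(c) For sufficiency, factor $\bar K_t-\Lambda$ in the same way.

Conversely, suppose that $J^c$ is attained. By (11), $u_t=\bar K_tx_t$ almost surely. Condition on $(\mathbf X_{1:t-1},\mathbf U_{1:t-1})$, and put $w=w_{t-1}$, where $w_0=x_1$. Then $x_t$ is a constant plus $w$. Also, $u^i_t$ is a function of $(w^i,Hw)$ for a fixed matrix $H$ with $k_t$ rows.

Hence $(\bar K_tw)^i$ equals its conditional expectation given $(w^i,Hw)$. By Gaussianity, this has the form $\Lambda^iw^i+L^iHw$. The covariance of $w$ is nonsingular, so $\bar K_t=\Lambda+LH$ and $k_t\ge k_t^\star$.

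Finally, suppose that every type occurs at least twice. Let $\mathcal I$ contain one subsystem of each type, and let $\mathcal I'$ be its complement. By (7), within the given population, block $(i,j)$ of $\bar K_t-K_t$ depends only on the types of $i$ and $j$. Its $\mathcal I\times\mathcal I'$ submatrix therefore has rank $r_t$. This submatrix is unchanged if $K_t$ is replaced by any block diagonal $\Lambda$. Thus $k_t^\star=r_t$. ∎

*Proof of Theorem 2.* By enlarging $c$, we may assume $k\ge m$. Let $\ell=\lfloor(k-d)/m\rfloor$, so that $\ell\ge k/m-2$. Iterate (14) $\ell$ times, or until the horizon ends. By (13), $\Delta_{t+1}$ is within $O(\rho^{2\ell})$ of a matrix of rank at most $m\ell$.

By (15), there is then $\tilde K_t$ with
$$\operatorname{rank}(\tilde K_t-K_t)\le k,\qquad\|\tilde K_t-\bar K_t\|=O(\rho^{2k/m}).$$
The implied constants depend only on $q$ and $\mu$. The law $u_t=\tilde K_tx_t$ needs $k$ averages. Its cost satisfies $q\sum_t\mathbb E|x_t|^2\le J$, so (11) gives $J-J^c\le c'\rho^{4k/m}J$ with $c'=c'(q,\mu)$. Taking $c\ge2c'$ completes the proof. ∎

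### C. Average cost: upper bounds

In this subsection and the next, $c$ is a constant that may change from line to line. It may depend on $\Theta,P,q,\mu,\gamma$, but not on the population or on $k$ or $b$.

**Lemma 2.** *For every $\gamma\in(\kappa,1)$, we have $\sigma_j(\bar K-K)\le c\gamma^{2j/m}$ for all $j$.*

*Proof.* **Step 1: a rank bound.** Multiplying out gives
$$\Delta-\varphi_\omega(F)^*\Delta\,\varphi_\omega(\bar F)=(1-|\omega|^2)(I-\omega F^\top)^{-1}(\Delta-F^\top\Delta\bar F)(I-\omega^*\bar F)^{-1}.$$
By (14), this has rank at most $m$. Telescoping over the factors of a Blaschke product $\phi$ gives
$$\operatorname{rank}\big(\Delta-\phi(F)^*\Delta\,\phi(\bar F)\big)\le m\deg\phi. \tag{17}$$
The Taylor coefficients of $\phi$ have modulus at most one. By (13), $\|\phi(F)\|$ and $\|\phi(\bar F)\|$ are therefore at most $c$.

**Step 2: the local factor.** By (8), some $\phi$ satisfies $\max_{\mathcal F}|\phi|<\gamma^{\deg\phi}$. The blocks $\phi(F^i)$ have fixed size, bounded norm, and spectral radius at most $\max_{\mathcal F}|\phi|$. Their Schur forms show that a fixed power $\psi$ of $\phi$, of degree $p$ say, satisfies
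$$\|\psi(F)\|\le\gamma^p/4$$
for every population.

**Step 3: the coupled factor.** The eigenvalues of $\bar F$ need not lie in $\mathcal F$, so we bound singular values instead. Iterating (14) gives $\sigma_{m\ell+1}(\Delta)\le c\rho^{2\ell}$. By (15), $\bar F-F$ is within $c\rho^{2\ell}$ of a matrix of rank at most $m\ell+d$.

If $\psi_s$ are the Taylor coefficients of $\psi$, then
$$\psi(\bar F)-\psi(F)=\sum_{\alpha,\beta\ge0}\psi_{\alpha+\beta+1}\bar F^\alpha(\bar F-F)F^\beta .$$
This series converges uniformly over populations. Truncate it, and replace $\bar F-F$ by its low-rank approximation. We obtain an integer $r$, independent of the population, with $\sigma_{r+1}(\psi(\bar F))\le\gamma^p/2$.

Horn's inequality [15, Theorem 3.3.4] states that $\prod_{l\le j}\sigma_l(XY)\le\prod_{l\le j}\sigma_l(X)\sigma_l(Y)$. Hence, for $j>r$ and every $N$,
$$\sigma_j\big(\psi(\bar F)^N\big)^j\le\big(c^r(\gamma^p/2)^{j-r}\big)^N .$$
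Fix $j_0>r$ with $2^{j_0-r}\ge(c/\gamma^p)^r$. Then $\sigma_{j_0}(\psi(\bar F)^N)\le\gamma^{pN}$ for all $N$.

**Step 4: conclusion.** Applying (17) to $\psi^N$ gives $\sigma_{mpN+j_0}(\Delta)\le\mu\gamma^{2pN}$. Thus $\sigma_j(\Delta)\le c\gamma^{2j/m}$ for all $j$. By (15), $\sigma_{j+d}(\bar K-K)\le c\,\sigma_j(\Delta)$, and the lemma follows. ∎

*Proof of Theorem 3(a).* Take a singular value decomposition $\bar K-K=\sum_j\sigma_ja_jv_j^\top$, and put
$$\tilde K=K+\sum_{j\le k}\sigma_ja_jv_j^\top .$$
By Lemma 2 and (13), for large $k$ the matrix $A+DE+B\tilde K$ contracts $|\cdot|_{\bar M}$ by the factor $(1+\rho)/2$. Consequently, any law $u_t=\tilde Kx_t+e_t$ with $|e_t|\le n^{-1/2}$ has $\mathbb E[x_tx_t^\top]\preceq(c/n)I$ for all $t$. By (12),
$$J-J^c\le\frac cn\sum_{j>k}\sigma_j^2+c\sup_t\mathbb E|e_t|^2\le\frac cn\gamma^{4k/m}+c\sup_t\mathbb E|e_t|^2. \tag{18}$$
Sharing the $k$ numbers $v_j^\top x_t$ gives $e_t=0$.

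For sharing at rate $b$, put $\delta=\gamma^{2k/m}$. For $j\le k$, let $S_{t,j}$ be a nearest integer to $\sqrt n\,\sigma_jv_j^\top x_t/\delta$. Use the law
$$u_t=Kx_t+\delta n^{-1/2}\sum_{j\le k}S_{t,j}a_j .$$
Then $|e_t|^2\le k\delta^2/n$, which is at most $1/n$ for large $k$. By (18), the loss is at most $ck\gamma^{4k/m}/n$.

An integer-valued variable $S$ has entropy at most $\frac12\ln\big(2\pi e(\mathbb ES^2+\frac1{12})\big)$ [16]. Here $\mathbb ES_{t,j}^2\le c\gamma^{-4(k-j)/m}$. The entropy of $S_t$ is therefore at most
$$ck+\frac{k^2}m\ln(1/\gamma).$$
So we may take $k=\sqrt{mb/\ln(1/\gamma)}-O(1)$.

In both cases, running the argument with a slightly smaller $\gamma>\kappa$ absorbs the prefactors. ∎

### D. Average cost: lower bounds

Assume the hypotheses of Theorem 3(b). Split the population into sets $\mathcal I$ and $\mathcal I'$, and let $G$ be the $\mathcal I\times\mathcal I'$ block of $\bar K$. We first bound the loss in terms of $G$.

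**Lemma 3.** *For every $k\ge1$ and $b\ge0$,*
$$J_k-J^c\ge\frac{q^2}n\sigma_{k+1}(G)^2,\qquad J_{[b]}-J^c\ge\frac{q^2}ne^{-2b/k}\Big(\prod_{j\le k}\sigma_j(G)^2\Big)^{1/k}.$$

*Proof.* Fix a strategy of finite cost and a time $t$. Put $w=w_{t-1}$, where $w_0=x_1$. Let $\mathcal G$ be generated by $(\mathbf X_{1:t-1},\mathbf U_{1:t-1},w^{\mathcal I})$.

The vector $u_t^{\mathcal I}$ is a function of $(\mathcal G,S_t)$. The vector $(\bar Kx_t)^{\mathcal I}$ is a $\mathcal G$-measurable term plus $Gw^{\mathcal I'}$. Since $\bar\Psi\succeq qI$, we get $n\varepsilon_t\ge q\tau$, where $\tau$ is the minimum mean-square error in estimating $\sqrt n\,Gw^{\mathcal I'}$ from $(\mathcal G,S_t)$. The Gaussian vector $\sqrt n\,w^{\mathcal I'}$ is independent of $\mathcal G$ and has covariance at least $qI$.

Under linear sharing, and conditionally on $\mathcal G$, the best estimate is $\sqrt n\,Lw^{\mathcal I'}$ with $\operatorname{rank}L\le k$. Thus $\tau\ge q\,\sigma_{k+1}(G)^2$.

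Under sharing at rate $b$, consider the $k$ leading principal components of $\sqrt n\,Gw^{\mathcal I'}$. They are independent, with variances at least $q\sigma_j(G)^2$. We may assume these are positive, since otherwise the bound is trivial. Their mutual information with $(\mathcal G,S_t)$ is at most $b$, and each is estimated with error at most $\tau$. A Gaussian maximizes differential entropy at a given variance, so
$$b\ge\tfrac12\sum_{j\le k}\ln\big(q\sigma_j(G)^2/\tau\big).$$

Both bounds hold for every $t$, and (12) completes the proof. ∎

Now let
$$Ox=(CF^sx)_{s\ge0},\qquad \bar Ox=(\bar C\bar F^sx)_{s\ge0},$$
viewed in $\ell^2(\mathbb C^m)$. We allow complex $x$, which does not change singular values. By (14), $\Delta=O^\top\bar O$. Let $\mathsf L$ be the left shift on sequences, and let $\mathsf R$ be the right shift, which inserts a zero.

**Lemma 4.** *There is a constant $c_\star$ with $\|Ox\|\le c_\star\|\bar Ox\|$ for all $x$. Moreover,*
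$$\bar O=\sum_{\alpha,\beta\ge0}N_{\alpha\beta}\,\mathsf R^\alpha\mathsf L^\beta\,O, \tag{19}$$
*where the $m\times m$ matrices $N_{\alpha\beta}$ act on each term of a sequence and satisfy $\|N_{\alpha\beta}\|\le c\rho^{\alpha+\beta}$. Both constants are independent of the population.*

*Proof.* Say that a matrix is *generated by* $(C,F)$ if it equals $\sum_{s\ge0}G_sCF^s$ with $\|G_s\|\le c\rho^s$. This property is preserved by sums, by bounded left factors, and by right multiplication by $F$. Define generation by $(\bar C,\bar F)$ in the same way.

The matrix $E$ is generated by both pairs. In the cost-coupled model this uses $P\succ0$. The matrix $\Delta$ is also generated by both, because (14) and symmetry give
$$\Delta=\sum_s(F^\top)^sC^\top\bar C\bar F^s=\sum_s(\bar F^\top)^s\bar C^\top CF^s .$$
The two forms of (15) now show that $\bar F-F$ is generated by both pairs. The two forms of (16) show the same for $D^\top(\bar M\bar F-MF)$. Hence $\bar C$ is generated by $(C,F)$, and $C$ is generated by $(\bar C,\bar F)$.

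Write $\bar C=\sum_\beta N_{0\beta}CF^\beta$ and $\bar F-F=\sum_\beta G_\beta CF^\beta$. Insert these into
$$\bar C\bar F^s=\bar CF^s+\sum_{\alpha=1}^s\bar C\bar F^{\alpha-1}(\bar F-F)F^{s-\alpha}.$$
This gives (19), with $N_{\alpha\beta}=\bar C\bar F^{\alpha-1}G_\beta$ for $\alpha\ge1$. Exchanging the two pairs expresses $O$ as a uniformly bounded operator applied to $\bar O$. This proves the first claim. ∎

**Lemma 5.** *For all $k\ge1$ and $n\ge ck^2$, there are a population of size $n$ and a split $(\mathcal I,\mathcal I')$ such that*
$$\sigma_j(G)\ge\frac{\kappa^{2j/m}}{c\,k^3},\qquad 1\le j\le k .$$

*Proof.* Fix $h\ge1$ such that, for every population,
$$\sum_{\alpha+\beta\ge h}\|N_{\alpha\beta}\|\le\frac1{4c_\star}.$$

**Step 1: the population.** Since $\kappa>0$, the set $\mathcal F$ is infinite. For each $\ell$ with $2h<\ell\le\lceil k/m\rceil+2h$, choose $f_1,\dots,f_\ell\in\mathcal F$ that maximize $\prod_{j<l}|\varphi_{f_l}(f_j)|$. These are Fekete points, and they are distinct.

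For every chosen point, list the $\nu$ types given by (9). The whole list has length $n_0\le ck^2$. For $n\ge2n_0$, put $n_1=\lfloor n/(2n_0)\rfloor$ copies of the list in $\mathcal I$ and another $n_1$ copies in $\mathcal I'$. Fill the remaining places arbitrarily.

**Step 2: preimages.** Fix one value of $\ell$ and its points. Let $\mathcal V$ be the space of sequences
$$y_s=\sum_{j\le\ell}f_j^s\chi_j,\qquad\chi_j\in\mathbb C^m .$$
It has dimension $m\ell$. It is invariant under $\mathsf L$ and under constant $m\times m$ matrices.

Let $\phi_j=\prod_{l\ne j}\varphi_{f_l}$. The choice of the points and (8) give
$$|\phi_j(f_j)|=\max_{\mathcal F}|\phi_j|\ge\kappa^{\ell-1}.$$
The Taylor coefficients $\phi_{j,s}$ of $\phi_j$ have $\ell^2$ norm one, and $\sum_s\phi_{j,s}y_s=\phi_j(f_j)\chi_j$. Hence $|\chi_j|\le\kappa^{1-\ell}\|y\|$.

Apply (9) to each pair $(f_j,\chi_j)$. Give each of the $n_1$ copies in $\mathcal I$ the corresponding input, multiplied by $\sqrt n/n_1$. Since $n/n_1\le4n_0$, we obtain a vector $u$ supported on $\mathcal I$ with
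$$OBu=y,\qquad |u|\le\lambda\|y\|,\qquad \lambda^2=ck^3\kappa^{-2\ell}. \tag{20}$$
The same construction works on $\mathcal I'$.

**Step 3: a nearly invariant subspace.** Let
$$\mathcal V_0=\{\mathsf L^h\tilde y:\ \tilde y\in\mathcal V,\ \tilde y_0=\dots=\tilde y_{2h-1}=0\}\subset\mathcal V .$$
Its dimension is at least $m(\ell-2h)$. For $y=\mathsf L^h\tilde y\in\mathcal V_0$, let $x$ be the least-norm solution of $Ox=y$ supported on $\mathcal I'$. The map $y\mapsto x$ is linear and injective. By (20), $|x|\le c\lambda\|y\|$. Also $Cx=y_0=0$, so $Ex=0$.

If $\alpha+\beta<h$, then $\mathsf R^\alpha\mathsf L^\beta y=\mathsf L^{h+\beta-\alpha}\tilde y$. This sequence lies in $\mathcal V$ and starts with zero. By (19),
$$\bar Ox=y'+e,\qquad y'\in\mathcal V,\quad y'_0=0,\quad\|e\|\le\frac{\|y\|}{4c_\star}.$$
Lemma 4 then gives
$$\|y'\|-\|e\|\ge\|\bar Ox\|-2\|e\|\ge\frac{\|y\|}{2c_\star}.$$

**Step 4: testing $G$.** By (20), choose $u$ supported on $\mathcal I$ with $OBu=\mathsf Ly'$ and $|u|\le\lambda\|y'\|$. The matrices $\Psi$ and $K$ are block diagonal, so $u^*\Psi Kx=0$. Using (15), $Ex=0$ and $\Delta\bar F=O^\top\mathsf L\bar O$, we get
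$$|u^*\Psi\bar Kx|=\big|(\mathsf Ly')^*\,\mathsf L(y'+e)\big|\ge\|y'\|\big(\|y'\|-\|e\|\big).$$
The left side is at most $c\lambda\|y'\|\,|Gx^{\mathcal I'}|$. Therefore
$$|Gx^{\mathcal I'}|\ge\frac{\|y\|}{c\lambda}\ge\frac{|x|}{c\lambda^2}$$
on a subspace of dimension at least $m(\ell-2h)$. So $\sigma_{m(\ell-2h)}(G)\ge\kappa^{2\ell}/(ck^3)$. Taking $\ell=\lceil j/m\rceil+2h$ proves the lemma. ∎

*Proof of Theorem 3(b).* The first bound follows from Lemma 3 and from Lemma 5 with $k+1$ in place of $k$. For the second, the two lemmas give
$$n(J_{[b]}-J^c)\ge\frac1{ck^6}\exp\Big(-\frac{2b}k-\frac{2(k+1)}m\ln\frac1\kappa\Big).$$
Choose $k=\big\lceil\sqrt{mb/\ln(1/\kappa)}\,\big\rceil$, and note that $k^2\le cb$. ∎

*Proof of Proposition 1.* The stabilizing local Riccati solution is continuous on $\Theta_0$, and hence bounded.

(a) All matrices in this part are local. By compactness, each $f\in\mathcal F$ is an eigenvalue of $F$ for some point of $\Theta_0$. Let $v^*F=fv^*$ with $|v|=1$. Controllability and compactness give $|B^\top v|\ge1/c$.

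Since $F=(I+BR^{-1}B^\top M)^{-1}A$, the matrix $MF$ has a uniformly bounded inverse. So the linear map $(D,E)\mapsto C$ is a bijection onto the $m\times d_x$ matrices, with uniformly bounded inverse. In the cost-coupled model we restrict it to $D=0$.

Fix a basis of its domain inside $\mathcal B$, and let $C_a$ be the images of the basis. For $\chi\in\mathbb C^m$, write $\chi v^*=\sum_a\alpha_aC_a$ with complex $\alpha_a$ and $|\alpha_a|\le c|\chi|$. Then $u_a=\alpha_aB^\top v/|B^\top v|^2$ satisfies (9), and $|u_a|\le c|\chi|$. Padding the list with zero inputs makes $\nu$ as large as needed.

(b) In the stacked system, use $u=Kx$ in the first two cases and $u=(K-B^\dagger DE)x$ in the third. The closed loop is a contraction in $|\cdot|_M$, uniformly over populations. Its noise-free cost is at most $c|x|^2$. Hence $\bar M$ exists and $\bar M\preceq cI$. ∎

### E. Noisy observation model

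*Proof of Theorem 4.* Under any centralized strategy, the controlled parts $X^{i,c}_t$ are functions of past observations. By induction on $t$, the centralized information is generated by $\mathbf Y^o_{1:t}$ and the variables $\langle E_sX^o_s\rangle$, $s\le t$. Equivalently, it is generated by $(\mathbf Y^o_{1:t},\eta_t)$.

The errors $e^i_{s|t}$ do not depend on the strategy. The uncontrolled subsystems are independent and Gaussian, so these errors are jointly independent of $\mathbf Y^o_{1:t}$. Moreover, $\eta_t=\operatorname{col}(\langle E_se_{s|t}\rangle)_{s\le t}$ is a linear function of them. The centralized estimate of $X^i_t$ is therefore
$$\hat X^i_{t|t}+\mathbb E[e^i_{t|t}\mid\eta_t]=\breve X^i_t,$$
and its error does not depend on the strategy.

Completion of squares again gives $J=\text{const}+\sum_t\varepsilon_t$. By orthogonality, $\varepsilon_t$ equals $\frac1n\mathbb E|\mathbf U_t-\bar K_t\breve{\mathbf X}_t|^2_{\bar\Psi_t}$ plus a constant. This proves optimality and uniqueness.

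Write $\bar K_t=K_t+L_tH_t$ as in Theorem 1(b). Sharing the $dt$ numbers $\langle E_s\hat X_{s|t}\rangle$, $s\le t$, reveals $\eta_t$. Sharing the $r_t$ numbers $H_t\hat{\mathbf X}_{t|t}$ then reveals $H_t\breve{\mathbf X}_t$. Each controller can now compute its action.

For identical subsystems with $E=I$, exchangeability shows that $\mathbb E[e^i_{t|t}\mid\eta_t]$ does not depend on $i$. It therefore equals
$$\mathbb E[\langle e_{t|t}\rangle\mid\eta_t]=Z_t-\langle\hat X_{t|t}\rangle .$$
So $\langle\breve X_t\rangle=Z_t$, and the law $K^x_t\breve X^i_t+(K^z_t-K^x_t)\langle\breve X_t\rangle$ reduces to (10). ∎

## IV. Numerical Example

Consider an average-cost regulation version of the space heaters in [1]. The subsystems are scalar, with $B=R=E=P=1$, $Q=0.5$ and $D=0$. In [1] every room has $A=0.8$. Here each room may have any $A\in[0.6,1]$. Proposition 1 applies, with $m=1$.

The local pole is the stable root of $f+1/f=(1.5+A^2)/A$. Hence $\mathcal F\approx[0.3657,\,0.5]$. A disc automorphism maps this interval to $[0,r]$ with $r\approx0.1643$. The classical formula for the Grötzsch ring [17] gives
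$$\kappa=\exp\Big(-\frac{\pi\,\mathsf K(\sqrt{1-r^2})}{2\,\mathsf K(r)}\Big)\approx0.0414,$$
where $\mathsf K$ is the complete elliptic integral of the first kind.

By Theorem 3, the worst-case loss falls by an asymptotic factor of $\kappa^4\approx2.9\times10^{-6}$ per shared average. An estimate based only on the slowest pole would give $0.5^4=0.0625$. To guarantee loss $\epsilon/n$ as $\epsilon\to0$, about $0.078\ln(1/\epsilon)$ averages per step are necessary and sufficient. The corresponding rate is about $0.020\ln^2(1/\epsilon)$ nats per step.

## V. Conclusion

Heterogeneous mean-field coupled LQG subsystems can attain the finite-horizon centralized cost by sharing a number of averages that is bounded independently of the population. With full observation, the least dimension of linear sharing is given by a rank condition. For uniformly bounded and rich sets of time-invariant types, as in Theorem 3, two numbers determine the exponent of the worst-case trade-off between sharing and average cost. They are the coupling dimension $m$ and the hyperbolic capacity $\kappa$ of the local poles.

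The lower bounds concern the worst population drawn from a set of types, and particular populations may need less. We have not identified the exactly optimal strategy when fewer than $k^\star_t$ averages are shared. For noisy observations, we have given a sufficient amount of sharing but not the minimum.
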